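\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sq}{^{\otimes 2}}

\begin{document}

\title[Exact cost of changes in mean]{On the exact cost of changes in mean for estimating the covariance of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for a change in the mean of functional data need an estimate of the covariance kernel, and the changes themselves distort that estimate. We consider $N$ independent curves whose mean changes at most $K$ times, by arbitrary amounts, and stays constant for at least $L\ge2$ observations at a time. We construct an exactly unbiased estimator of the kernel whose risk is bounded uniformly in the sizes of the changes. For Gaussian errors, $L\le N/\log^3N$ and $\sqrt{N/L}\ll K\ll N/L$, we show that it attains the exact minimax constant among all estimators: the relative excess risk over the estimator that knows every mean is asymptotic to $(2L+1)/\{L(L-1)\}$. The threshold $\sqrt{N/L}$ is sharp. At the threshold the excess is a proper fraction of this value, and below it the excess is of smaller order. For bounded $L$ the results extend to non-Gaussian errors. The change point test built on the new estimator has the usual pivotal null limit and is consistent against some alternatives for which the test based on the split-sample estimator has power tending to zero.
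\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Curves recorded one after another often have a mean function that shifts at unknown times. \cite{Berkes} proposed a test for such a shift based on functional principal components, and \cite{Aue09} studied the estimation of its position. Both procedures use the sample covariance kernel, which is inconsistent when the mean changes. \cite{BM} reduced the bias by centring the two parts of the sample separately at each candidate fraction $u$. Their main result, Theorem 3.1 of that paper, concerns one fixed change $\Delta$ at the fraction $\theta$. It states that their estimator $\widehat c_u$ of the kernel $c$ converges in $L^2$, in probability, to
\begin{equation}\label{eq:BM}
c(t,s)+\theta(1-\theta)f_\theta(u)\Delta(t)\Delta(s),\qquad
f_\theta(u)=\frac{|u-\theta|}{\max(u,\theta)\{1-\min(u,\theta)\}}.
\end{equation}
The bias disappears only at the unknown point $u=\theta$. This leaves the question of how much accuracy must really be lost to changes in the mean.

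Later work on functional and high-dimensional data centres the sample at an estimated change point \citep{ARS} or uses differences \citep{LSF,ZF}. These papers allow serial dependence, which we do not. The first treats one change, and the other two assume bounded means. For scalar data, \cite{MS} removed the effect of jumps by regressing squared differences on their lag, and robust estimators are studied by \cite{MC} and \cite{CH}. The sharpest optimality theory known to us is that of \cite{HNX}, for scalar data with segments of length at least $L$. They characterize the unbiased quadratic estimators that are invariant under cyclic shifts. Within that class, and when the sum of the squared jumps is $o(N)$ times the variance, their Corollary 3 gives the asymptotic minimax risk. For Gaussian errors it is $1+\omega_L$ times the risk with known means, where
\begin{equation}\label{eq:omega}
\omega_L=\frac{2L+1}{L(L-1)}.
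\end{equation}
That theory does not cover nonquadratic or biased estimators, and the risk of its estimators is unbounded in the size of the jumps.

In this paper we remove the restrictions on the estimator and on the sizes of the changes, and we work with functional data. We first construct a nonquadratic estimator with zero bias for any number of changes. We then show that, with at most $K=o(N/L)$ changes, $\omega_L$ is asymptotically the minimax excess risk among all estimators if and only if $K/\sqrt{N/L}\to\infty$. The length $L$ may be fixed or may grow almost as fast as $N$. In the second case the result identifies the second-order term of the minimax risk. To our knowledge the exact constant and its threshold are new for scalar data as well.

Several ingredients are borrowed. Extrapolation in the lag is due to \cite{MS}; the cyclic form, with the weights used below, is from \cite{HNX}. We apply this idea to nonlinear statistics. Splitting a sequence into odd and even observations appears in \cite{ZWL}. The lower bound uses the van Trees method \citep{GL} with a sparse random mean that imitates a change of variance. Priors of this kind give rates in the sparse vector model, where there is also a transition at the square root of the sample size \citep{CCNT}.

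Section \ref{sec2} fixes the notation and the model. Section \ref{sec3} defines the estimator and states the results, including those on testing. Section \ref{sec4} compares the tests in two examples, and Section \ref{sec5} discusses what remains open. The proofs are in the Appendix (Section \ref{sec6}).

\section{Preliminaries and assumptions}\label{sec2}
We observe $X_i=\mu_i+Y_i$, $i=1,\dots,N$, in $L^2[0,1]$, with nonrandom means $\mu_i$. The null hypothesis is $H_0:\mu_1=\dots=\mu_N$. For curves $x,y$, let $x\otimes y$ be the kernel $x(t)y(s)$, and put
\[
x\sq=x\otimes x,\qquad x\odot y=\tfrac12(x\otimes y+y\otimes x).
\]
Norms and inner products of curves and kernels are those of $L^2$, and $\Var(T)=E\|T-ET\|^2$. The letter $A$ denotes an absolute constant that may change from line to line. Subscripts on $A$ indicate dependence on a parameter.

\subsection{Assumptions}
\begin{itemize}
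\item[A1.] The $Y_i$ are independent copies of $Y$, with $EY=0$ and $\sigma^2=E\|Y\|^2<\infty$. The covariance kernel $c=EY\sq$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\upsilon_l$.
\item[A2.] For some $d$, $\lambda_1>\dots>\lambda_d>\lambda_{d+1}$. This is used only for the test.
\item[A3.] $\beta_4=E\|Y\|^4<\infty$.
\item[A4.] The sequence $\mu=(\mu_i)$ belongs to $\mathcal M(L,K)$, where $L\ge2$ and $1\le K\le N/L$. This means that $\{1,\dots,N\}$ can be cut into at most $K+1$ intervals, each with at least $L$ elements, on each of which $\mu_i$ is constant.
\end{itemize}
Assumption A4 includes $H_0$ and places no bound on the sizes of the changes. With $K=\lfloor N/L\rfloor$ it places no further bound on their number.

We extend $X_i,Y_i,\mu_i$ to all integers with period $N$. The extended mean has at most $K+1$ changes per period, and any $L+1$ consecutive terms contain at most one change. Our benchmark is the estimator that knows the means,
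\[
c^\circ=\frac1N\sum_{i=1}^NY_i\sq .
\]
Put $\Lambda=\sigma^4+\|c\|^2$. For Gaussian errors $E\|c^\circ-c\|^2=\Lambda/N$.

\section{Methodology and main results}\label{sec3}
The estimator depends on $L$, on a threshold $\zeta\ge0$ and on an integer $M\ge1$. The principal case is $M=1$. Put $J=ML$ and assume $N>6J$. We start from the quadratic statistic of \cite{HNX}, written for curves:
\[
q_J(X)=\sum_{h=1}^Jw_hQ_h,\quad Q_h=\frac1{2N}\sum_{i=1}^N(X_{i+h}-X_i)\sq,\quad w_h=\frac{4J+2-6h}{J(J-1)}.
\]
The weights satisfy $\sum w_h=1$, $\sum hw_h=0$ and $\sum w_h^2=2\omega_J$. Our estimator is an average of local statistics,
\begin{equation}\label{eq:est}
\widehat c=\widehat c_{M,\zeta}=\frac1N\sum_{i=1}^N\Psi_i ,
\end{equation}
where $\Psi_i$ uses only the window $\{X_a:|a-i|\le3J\}$. It equals $q_J(X)$ when no threshold is exceeded. Near a large change it is modified in a way that, for $M=1$, does not alter its expectation. The definition of $\Psi_i$ has two cases.

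\subsection{Short segments: $2\le L<36$}
For curves $a,b$ put
\[
\Sigma=\|a\|^2+\|b\|^2,\qquad \phi=\frac{\|b\|^2-\|a\|^2}{\Sigma},\qquad \psi=\frac{2\langle a,b\rangle}{\Sigma},
\]
with $\phi=\psi=0$ if $\Sigma=0$, and let
\[
F(a,b)=\tfrac12a\odot(a-b)+\one\{\Sigma>\zeta\}\Big\{\tfrac12\phi^3\,a\odot b-\tfrac14\psi^3(a\sq-b\sq)\Big\}.
\]
Write $F_i=F(X_{i+2}-X_{i+1},X_{i+3}-X_i)$. Let $w_1'=w_1-2$, $w_2'=w_2+1$ and $w_h'=w_h$ for $h>2$, so that $\sum w_h'=\sum hw_h'=0$. Define
\begin{equation}\label{eq:short}
\Psi_i=F_i+\frac12\sum_{h=1}^Jw_h'(X_{i+h}-X_i)\sq\,\one\{\|X_{i+h}-X_i\|^2\le\zeta\}.
\end{equation}

\subsection{Long segments: $L\ge36$}
Let $m=\lfloor L/12\rfloor$ and $n=6m-1$. We first define a statistic $V(z_1,\dots,z_n)$. Call $z_{2j-1}$, $1\le j\le3m$, the \emph{selectors}, and $z_{2j}$, $m\le j\le2m$, the \emph{targets}. Put
\[
C_l=\sum_{j=1}^lz_{2j-1}-\frac l{3m}\sum_{j=1}^{3m}z_{2j-1},
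\]
and let $\widehat k$ be the smallest maximizer of $\|C_l\|$ over $m\le l\le2m$. An \emph{alarm} occurs if $\|C_{\widehat k}\|^2>m\zeta$. Without an alarm all targets form one group. With an alarm, $z_{2\widehat k}$ is discarded, and the targets on each side of it form a group. Then $V$ is the pooled sample covariance of the groups. Its divisor is the number of retained targets minus the number of nonempty groups.

Next we define a correction that restores the weights $w_h$. Let
\[
G_i(x,y)=(X_i-X_{i-x})\odot(X_i-X_{i+y}),\qquad \rho_g=\frac{2(m+1-g)}{m(m+1)}.
\]
Consider the triples $(x,y,g)$ of positive integers with $x+y\le J$ and $g\le m$. The \emph{type} of a triple is the smallest $r\in\{1,\dots,5\}$ that is congruent modulo $6$ to none of $-x,y,-2g,2g$. Put
\[
S_{i,r}=\frac1{m\binom J2}\sum_{j=0}^{m-1}\ \sum_{(x,y,g)\text{ of type }r}\rho_g\{G_{i+6j}(x,y)-G_{i+6j}(2g,2g)\}.
\]
For every integer $l$ such that $I_l=(i+6ml,\,i+6m(l+1)]$ lies in $[i-3J,i+3J]$, let $W_l$ be the sum of the $m$ curves $X_a$ with $a\in I_l$ and $a\equiv i+r\pmod 6$. Put
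\[
\chi_{i,r}=\one\Big\{\max_{l,l'}\|W_l-W_{l'}\|^2\le m\zeta\Big\}.
\]
By the choice of types, $\chi_{i,r}$ and $S_{i,r}$ use disjoint observations. Define
\begin{equation}\label{eq:long}
\begin{split}
\Psi_i={}&2V(X_{i+1},X_{i+2},\dots,X_{i+n})-V(X_{i+2},X_{i+4},\dots,X_{i+2n})\\
&+\sum_{r=1}^5\chi_{i,r}S_{i,r}.
\end{split}
\end{equation}

\subsection{Estimation of the covariance kernel}
Let
\begin{align*}
\varepsilon(\zeta)&=\beta_4\min(1,\sigma^2/\zeta)+E\big[\|Y\|^4\one\{8\|Y\|^2>\zeta\}\big],\\
e_N&=\varepsilon(\zeta)+(\beta_4+\zeta^2)\frac{KL}N,
\end{align*}
where the minimum is read as $1$ if $\zeta=0$. The first theorem needs no assumption on the shape of the error distribution.

\begin{theorem}\label{thm1}
Assume A1, A4 and $N>6J$.
\begin{itemize}
\item[(i)] If $M=1$, then $E\widehat c=c$.
\item[(ii)] If A3 also holds, then $\widehat c=c^\circ+U_J+R$, where
\[
U_J=-\frac1N\sum_{h=1}^Jw_h\sum_{i=1}^NY_i\odot Y_{i+h}
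\]
is centred and uncorrelated with $c^\circ$, and
\begin{gather*}
E\|U_J\|^2=\frac{\omega_J\Lambda}N,\qquad
\Var(R)\le\frac{A_Me_N}{NL},\\
\|ER\|^2\le A_M(\beta_4+\zeta^2)\frac{K^2}{N^2}.
\end{gather*}
\end{itemize}
\end{theorem}
\noindent Proof: See Section \ref{pf1}.\hfill$\square$

\begin{corollary}\label{cor1}
Take $L=2$, $M=1$, $\zeta=0$. Under A1 alone, $E\|\widehat c-c\|\to0$ uniformly over $\mathcal M(2,\lfloor N/2\rfloor)$.
\end{corollary}

Thus the bias in \eqref{eq:BM} can be removed altogether under the same moment assumption. To state the optimality result we need a definition.

\begin{definition}
For a class $\mathcal P$ of error distributions, the minimax excess risk is
\[
\mathcal E_N=\inf_{\widetilde c}\ \sup_{\mathcal P}\ \sup_{\mu\in\mathcal M(L,K)}\ \frac N\Lambda\Big\{E\|\widetilde c-c\|^2-E\|c^\circ-c\|^2\Big\},
\]
where the infimum is over all measurable functions of $X_1,\dots,X_N$. We write $\mathcal G$ for the class of all centred Gaussian distributions on $L^2[0,1]$ with $1\le\sigma^2\le2$.
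\end{definition}

For Gaussian errors the quantity under the suprema is the ratio of the two risks minus one. The bounds on $\sigma^2$ only fix the scale. The next theorem is the main result of the paper.

\begin{theorem}\label{thm2}
Let $L=L_N$ and $K=K_N\ge1$ satisfy
\[
2\le L\le \frac N{\log^3N},\qquad \frac{KL}N\to0,\qquad \kappa_N=\frac K{\sqrt{N/L}}\to\kappa\in[0,\infty].
\]
Then, for $\mathcal P=\mathcal G$:
\begin{itemize}
\item[(a)] If $\kappa=\infty$, then $\mathcal E_N/\omega_L\to1$. The limit is attained by the unbiased estimator $\widehat c_{1,\zeta}$ with $\zeta=\{N/(KL)\}^{1/3}$.
\item[(b)] If $0<\kappa<\infty$, then $0<\liminf\mathcal E_N/\omega_L\le\limsup\mathcal E_N/\omega_L<1$.
\item[(c)] If $\kappa=0$, then $\mathcal E_N/\omega_L\to0$.
\end{itemize}
If $L$ is bounded, the same holds for every class $\mathcal P\supset\mathcal G$ of centred distributions over which $1\le\sigma^2\le2$ and $\|Y\|^4$ is uniformly integrable.
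\end{theorem}
\noindent Proof: See Sections \ref{pf2u} and \ref{pf2l}.\hfill$\square$

\begin{remark}
Let $L$ be fixed and the errors Gaussian. The changes are asymptotically free of cost exactly when $K=o(\sqrt N)$. For $\sqrt N\ll K\ll N$ they multiply the minimax risk by $(L^2+L+1)/(L^2-L)$, which is $7/2$ for $L=2$ and $13/6$ for $L=3$. If $L\to\infty$ in case (a), the factor is $1+(2+o(1))/L$.
\end{remark}

\begin{remark}
With known positions of the changes, the pooled sample covariance has Gaussian risk at most $\Lambda/(N-K-1)$, an excess of $o(\omega_L)$. The cost in (a) is therefore due entirely to the positions being unknown.
\end{remark}

\begin{remark}
Quadratic estimators cannot attain these bounds. Let $\widetilde c=\sum a_{ij}X_i\otimes X_j$ with a nonrandom symmetric matrix $(a_{ij})$; both $\widehat c_u$ and $q_J$ have this form. Suppose that its Gaussian risk is bounded over $\mathcal M(L,1)$. Its part that is linear in the errors, $2\sum_{ij}a_{ij}\mu_i\odot Y_j$, is orthogonal to the rest and proportional to $\mu$, so it must vanish. Taking $\mu_i=\Delta\one\{i\le k\}$ for $L\le k\le N-L$ shows that $a_{kj}=0$ for $L<k\le N-L$. Hence $\widetilde c$ uses at most $2L$ observations.
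\end{remark}

\begin{remark}
The condition $L\ge2$ is necessary. If the mean may change at every step, independent Gaussian means cannot be distinguished from a part of the error.
\end{remark}

\subsection{The test}
Take $M=1$ and a fixed $\zeta$. Let $\widehat\lambda_l,\widehat\upsilon_l$ be the leading eigenvalues and eigenfunctions of $\widehat c$, and let $Z_k=N^{-1/2}\sum_{i\le k}(X_i-\overline X)$. We use the statistic of \cite{Berkes} with the new estimator,
\[
\widetilde H_{N,d}=\frac1N\sum_{k=1}^N\sum_{l=1}^d\frac{\langle Z_k,\widehat\upsilon_l\rangle^2}{\widehat\lambda_l},
\]
set to zero if $\widehat c$ has fewer than $d$ positive eigenvalues. Put
\[
\Theta_{N,d}=\frac1N\sum_{k=1}^N\sum_{l=1}^d\frac{\langle EZ_k,\upsilon_l\rangle^2}{\lambda_l},\qquad \Theta_N=\frac1N\sum_{k=1}^N\|EZ_k\|^2 .
\]

\begin{theorem}\label{thm3}
Assume A1--A4 and $N>6L$. The means may depend on $N$.
\begin{itemize}
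\item[(i)] Under $H_0$, $\widetilde H_{N,d}\xrightarrow{d}\sum_{l\le d}\int_0^1B_l^2(u)\,du$, where the $B_l$ are independent Brownian bridges.
\item[(ii)] If $\Theta_{N,d}\to\infty$ and $\Theta_N=o(\sqrt N\,\Theta_{N,d})$, then $\widetilde H_{N,d}/\Theta_{N,d}\xrightarrow{P}1$.
\end{itemize}
\end{theorem}
\noindent Proof: See Section \ref{pf3}.\hfill$\square$

\section{Comparison with the existing test}\label{sec4}
The statistic $H_{N,d}$ of \cite{BM} has the same form as $\widetilde H_{N,d}$, but its $k$th term uses the eigenvalues and eigenfunctions of $\widehat c_{k/N}$. The two tests have the same critical values.

\subsection{One change}
Let $\Delta\ne0$ lie in the span of $\upsilon_1,\dots,\upsilon_d$. Put $D=\sum_{l\le d}\langle\Delta,\upsilon_l\rangle^2/\lambda_l$ and $g(u)=\min(u,\theta)\{1-\max(u,\theta)\}$. Theorem \ref{thm3} gives $\widetilde H_{N,d}/N\xrightarrow{P}D\int g^2$. The first $d$ eigenfunctions of \eqref{eq:BM} span the same space as $\upsilon_1,\dots,\upsilon_d$. By the Sherman--Morrison formula, the limit given for $H_{N,d}/N$ by \cite{BM} therefore equals
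\[
\int_0^1\frac{Dg^2(u)}{1+\theta(1-\theta)f_\theta(u)D}\,du .
\]
This is strictly smaller, and the ratio of the two limits tends to zero as $D\to\infty$.

\subsection{Frequent changes}
Let $d=1$, $L=2$, let $4$ divide $N$, and let $\mu_i=\pm N\upsilon_1$ with the repeating signs $++--$. Then $\Theta_N=\lambda_1\Theta_{N,1}=3N/2$, so the power of $\widetilde H_{N,1}$ tends to one.

On the other hand, $\langle\widehat c_u,\upsilon_1\sq\rangle^{1/2}$ is a seminorm of the data. For every $u$ it is at least $N(1-4/N)^{1/2}$ at the means, and at most $(N^{-1}\sum\|Y_i\|^2)^{1/2}$ at the errors. So, with probability tending to one, the largest eigenvalue of every $\widehat c_u$ exceeds $N^2/2$. Hence $H_{N,1}=O_P(1/N)$, and its power tends to zero.

\section{Discussions and conclusions}\label{sec5}
The bias in \eqref{eq:BM} can be avoided for any number of changes of any size, as long as no segment consists of a single curve. What cannot always be avoided is an increase in risk. Theorem \ref{thm2} locates the number of changes at which an increase of order $1/L$ appears and gives its exact value above that threshold.

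We have not found the constant in the critical case (b). Nor have we found it when $K$ is of the order $N/L$. When $L$ is unbounded, the minimax statement is proved only for Gaussian errors. Independence of the errors and a known lower bound $L$ are used throughout. The estimator need not be nonnegative definite; deleting its negative eigenvalues cannot increase the error, but it may introduce bias. Finally, the comparisons in Section \ref{sec4} are asymptotic and concern particular alternatives. We report no numerical study and do not claim that either test dominates the other.

\section{Appendix}\label{sec6}
All the statistics of Section \ref{sec3} are unchanged when one curve is added to every observation. Expanding the fourth power gives
\begin{equation}\label{eq:four}
E\|Y_1+\dots+Y_l\|^4\le3l^2\beta_4 .
\end{equation}
The statements about expectations in the following lemmas need only A1.

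\subsection{Four lemmas}

\begin{lemma}\label{lem:lag}
Let $f$ be a translation invariant function of $n$ curves with at most quadratic growth. Under A4 there is a $B_f$ such that, for every integer $h\ge1$ with $h(n-1)\le L$,
\[
E\,\frac1N\sum_{i=1}^Nf(X_{i+h},\dots,X_{i+nh})=Ef(Y_1,\dots,Y_n)+hB_f .
\]
\end{lemma}
\begin{proof}
The arguments of each term straddle at most one change. If a change $\Delta$ lies between arguments $t$ and $t+1$, the expectation of the term is $Ef(Y_1,\dots,Y_n)+B(t,\Delta)$, where $B(t,\Delta)$ does not depend on $h$. For each change in a period and each $t<n$, this happens for exactly $h$ values of $i$. Take $B_f=N^{-1}\sum_{\text{changes}}\sum_{t<n}B(t,\Delta)$.
\end{proof}

\begin{lemma}\label{lem:F}
Under A4, $EF_i=c$ and $\|F_i\|\le\zeta+6\sum_{j=0}^3\|Y_{i+j}\|^2$.
\end{lemma}
\begin{proof}
The term of $F$ that carries the indicator changes sign when $a$ is replaced by $-a$, and when $a$ and $b$ are interchanged. Hence
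\[
F(a,b)+F(-a,b)=a\sq,\qquad F(a,b)+F(b,a)=\tfrac12(a-b)\sq .
\]
Let $a=X_{i+2}-X_{i+1}$ and $b=X_{i+3}-X_i$. If $\mu_{i+1}=\mu_{i+2}$, then $a=Y_{i+2}-Y_{i+1}$, and $(a,b)$ has the law of $(-a,b)$. So $EF_i=\frac12Ea\sq=c$. Otherwise $\mu_i=\mu_{i+1}$ and $\mu_{i+2}=\mu_{i+3}$, so that $a-b=Y_i-Y_{i+1}+Y_{i+2}-Y_{i+3}$. Swapping the observations within both pairs interchanges $a$ and $b$. So $EF_i=\frac14E(a-b)\sq=c$.

If $\Sigma\le\zeta$, then $\|F\|\le\zeta$. If $\Sigma>\zeta$, we can write $F$ in two ways:
\begin{align*}
F&=\tfrac12a\sq-\tfrac12(1-\phi^3)\,a\odot b-\tfrac14\psi^3(a\sq-b\sq)\\
&=\tfrac14(a-b)\sq+\tfrac14(1-\psi^3)(a\sq-b\sq)+\tfrac12\phi^3\,a\odot b .
\end{align*}
We have $\|a\odot b\|\le\Sigma/2$, $\|a\sq-b\sq\|\le\Sigma$, $|\phi|\le1$ and $|\psi|\le1$. Moreover
\begin{align*}
1-\phi^3&\le3(1-\phi)=6\|a\|^2/\Sigma, & \psi^2&\le4\|a\|^2/\Sigma,\\
1-\psi^3&\le3(1-\psi)=3\|a-b\|^2/\Sigma, & \phi^2&\le2\|a-b\|^2/\Sigma .
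\end{align*}
Therefore $\|F\|\le\min(3\|a\|^2,\frac32\|a-b\|^2)$. In each of the two cases above, one of $a$ and $a-b$ involves only the errors, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:V}
Let $m\ge3$, and let $z=(z_1,\dots,z_n)$ be the sum of independent copies $y=(y_1,\dots,y_n)$ of $Y$ and a mean sequence with at most one change. Let $V_\infty$ denote $V$ with $\zeta=\infty$. Then
\[
E\|V(z)-V_\infty(y)\|^2\le A(\beta_4+\zeta^2)/m^2 .
\]
If there is no change, then $EV(z)=c$ and the bound improves to $A\varepsilon(\zeta)/m^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction.} Condition on the selectors, which fixes the groups. Put $\eta_j=y_{2j}$. For a retained target, let $d_j$ be its mean minus the average of the means in its group, and let $D=\sum\|d_j\|^2$. With sums over the retained targets and the nonempty groups $\mathcal I$, the numerator of $V$ is
\[
\sum_j\eta_j\sq-\sum_{\mathcal I}|\mathcal I|\,\overline\eta_{\mathcal I}\sq+2\sum_jd_j\odot\eta_j+\sum_jd_j\sq .
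\]
The last three terms have conditional second moments at most $A\beta_4$, $4\sigma^2D$ and $D^2$; the first of these bounds is \eqref{eq:four}. At most one target is discarded, and the divisor lies between $m-2$ and $m$. Comparing both $V(z)$ and $V_\infty(y)$ with $(m+1)^{-1}\sum_{j=m}^{2m}\eta_j\sq$, we get
\begin{equation}\label{eq:condV}
E\big[\|V(z)-V_\infty(y)\|^2\mid\text{selectors}\big]\le A(\beta_4+D^2)/m^2 .
\end{equation}

If there is no change, then $D=0$ and $V(z)$ is conditionally unbiased. It equals $V_\infty(y)$ unless there is an alarm, which has probability at most $A\sigma^2/\zeta$ by Doob's inequality. This proves the second assertion. It remains to show that $ED^2\le A(\beta_4+\zeta^2)$ when the targets do not all have the same mean.

Let $\Delta\neq0$ be the mean before the change minus the mean after it, and let $k$ selectors precede the change. Then $m\le k\le2m$. Targets with $j<k$ precede the change and targets with $j>k$ follow it. Write $C_l=\gamma_l\Delta+C_l^0$, where $C_l^0$ is computed from the errors and
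\[
\gamma_l=\frac{\min(k,l)\{3m-\max(k,l)\}}{3m},\qquad \gamma_k\ge\frac{2m}3,\qquad \gamma_k-\gamma_l\ge\frac{|k-l|}3 .
\]
Without an alarm $\gamma_k\|\Delta\|\le\sqrt{m\zeta}+\|C_k^0\|$. Hence $D\le(m+1)\|\Delta\|^2\le A(\zeta+\|C_k^0\|^2/m)$, and \eqref{eq:four} applies. With an alarm $D\le|\widehat k-k|\,\|\Delta\|^2$. So it suffices to prove
\begin{equation}\label{eq:loc}
E|\widehat k-k|^2\le A\beta_4/\|\Delta\|^4 .
\end{equation}

\emph{Step 2: proof of \eqref{eq:loc}.} Extend the errors $\xi_j=y_{2j-1}$ to a two-sided independent sequence of copies of $Y$. Let $T_s$ be the largest norm of a sum of the $\xi_j$ over $(k,k+t]$ or $(k-t,k]$, $t\le s$. For $l\ne k$ and $s=|l-k|$,
\[
\|C_k\|^2-\|C_l\|^2=(\gamma_k^2-\gamma_l^2)\langle\Delta+x_-,\Delta+x_+\rangle,\qquad x_\pm=\frac{C_k^0\pm C_l^0}{\gamma_k\pm\gamma_l}.
\]
Every sum $\xi_1+\dots+\xi_j$ with $j\le3m$ has norm at most $2T_{3m}$. Hence
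\[
\|x_-\|\le3\frac{T_s}s+6\frac{T_{3m}}{3m},\qquad \|x_+\|\le36\frac{T_{3m}}{3m}.
\]
If $T_s/s$ and $T_{3m}/(3m)$ are both at most $\|\Delta\|/108$, then $\|x_\pm\|\le\|\Delta\|/3$. The inner product is then positive, so $l\ne\widehat k$. With $\epsilon=\|\Delta\|/648$ and $\sup\emptyset=0$, it follows that
\[
|\widehat k-k|^2\le\sup\{s^2:T_s>6\epsilon s\}\le\sum_{t=1,2,4,\dots}t^2\,\one\{T_t>3\epsilon t\}.
\]

We now use the argument of \cite{HJ}. A walk with steps of norm at most $\epsilon t$ has norm at most $2\epsilon t$ when its norm first exceeds $\epsilon t$. To exceed $3\epsilon t$ it must then move by more than $\epsilon t$ again. The strong Markov property, Doob's inequality and \eqref{eq:four} give
\[
P(T_t>3\epsilon t)\le2\min\Big(1,\frac{3\beta_4}{\epsilon^4t^2}\Big)^2+2tP(\|Y\|>\epsilon t).
\]
Multiply by $t^2$ and sum over the powers of two. The first term yields two geometric series, split at $t^2=3\beta_4/\epsilon^4$, with total at most $A\beta_4/\epsilon^4$. The second yields at most $2E\sum_{t<\|Y\|/\epsilon}t^4\le A\beta_4/\epsilon^4$. This proves \eqref{eq:loc}.
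\end{proof}

\begin{lemma}\label{lem:S}
Assume A4 and $L\ge36$. Write $\chi=\chi_{i,r}$ and $S=S_{i,r}$, let $S^0$ be $S$ computed from the errors, and let $\Gamma=\max_{|a-i|\le2J}\|\mu_a-\mu_i\|$. Then
\begin{equation}\label{eq:Gamma}
\|ES\|\le A_M\Gamma^2,\qquad \Gamma^4P(\chi=1)\le A_M(\beta_4+\zeta^2)/L^2,
\end{equation}
and $E\|\chi S-S^0\|^2\le A_M(\beta_4+\zeta^2)/L^2$. If the window of $\Psi_i$ contains no change, the last bound improves to $A_M\varepsilon(\zeta)/L^2$. If the window contains no change, or if $M=1$, then $E(\chi S)=0$.
\end{lemma}
\begin{proof}
We may assume $\mu_i=0$. Write $S=\sum\alpha_{aa'}X_a\otimes X_{a'}$ with symmetric coefficients and indices within $2J$ of $i$. The diagonal coefficients vanish, because the square of the central observation cancels in each difference. A given pair of indices occurs in $G_{i+6j}(x,y)$ for at most $2J+m$ triples $(j,x,y)$, and in $G_{i+6j}(2g,2g)$ for at most three pairs $(j,g)$. Since $\sum\rho_g=1$ and $\rho_g\le2/m$, we get $|\alpha_{aa'}|\le A/L^2$. Separating the parts that are constant, linear and quadratic in the errors gives the first bound in \eqref{eq:Gamma}, and also
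\[
E\|S^0\|^2\le\frac{A_M\sigma^4}{L^2},\qquad E\|S\|^2\le A_M\Big(\Gamma^4+\frac{\sigma^2\Gamma^2}L+\frac{\sigma^4}{L^2}\Big).
\]

Each $a$ with $|a-i|\le2J$ lies in a run of $L\ge12m$ equal means. This run contains one of the intervals $I_l$, and then $EW_l=m\mu_a$. So $\chi=1$ implies
\[
m\Gamma\le\sqrt{m\zeta}+2\max_l\|W_l-EW_l\| .
\]
There are at most $A_M$ intervals, so \eqref{eq:four} gives the second bound in \eqref{eq:Gamma}. The general bound on $E\|\chi S-S^0\|^2$ follows from the independence of $\chi$ and $S$.

Without a change, $S=S^0$ is centred and $P(\chi=0)\le A_M\sigma^2/\zeta$, which gives the improved bound. Finally,
\[
EG_a(x,y)=c+(\mu_a-\mu_{a-x})\odot(\mu_a-\mu_{a+y}),
\]
and one of the two factors is zero if $x+y\le L$. Since $4g\le L$, we have $ES=0$ when $M=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1} and Corollary \ref{cor1}}\label{pf1}
(i) For $L<36$, Lemma \ref{lem:F} gives $EF_i=c$. The other terms of \eqref{eq:short} have average expectation zero, by Lemma \ref{lem:lag} with $n=2$ and the identities $\sum w_h'=\sum hw_h'=0$. For $L\ge36$, Lemmas \ref{lem:lag} and \ref{lem:V} show that the $V$ terms in \eqref{eq:long} have average expectation
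\[
2(c+B_V)-(c+2B_V)=c .
\]
This holds for every $M$. For $M=1$ the other terms are centred, by Lemma \ref{lem:S}.

(ii) Let $\Psi_i^0$ be $\Psi_i$ computed from the errors with $\zeta=\infty$. We claim that
\begin{equation}\label{eq:quiet}
\frac1N\sum_i\Psi_i^0=q_J(Y)=c^\circ+U_J .
\end{equation}
The second equality follows from $\sum w_h=1$. For the first, note that $N^{-1}\sum_iG_i(x,y)=Q_x+Q_y-Q_{x+y}$.

If $L<36$ and $\zeta=\infty$, then $F_i=\frac12\{G_{i+1}(1,1)+G_{i+2}(1,1)\}$. Its average is $2Q_1-Q_2$, and \eqref{eq:quiet} follows from the definition of $w_h'$.

If $L\ge36$, then $V_\infty=\{m(m+1)\}^{-1}\sum_{m\le j<j'\le2m}(z_{2j}-z_{2j'})\sq$. So the $V$ terms average to $\sum_g\rho_g(2Q_{2g}-Q_{4g})$. This cancels the contribution of the terms $G(2g,2g)$ to $\sum_rS_{i,r}$. What remains is
\[
\binom J2^{-1}\sum_{x+y\le J}(Q_x+Q_y-Q_{x+y})=\binom J2^{-1}\sum_{h=1}^J\{2(J-h)-(h-1)\}Q_h=q_J .
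\]
This proves \eqref{eq:quiet}.

The products $Y_i\odot Y_{i+h}$ in $U_J$ are centred, mutually uncorrelated and uncorrelated with $c^\circ$. Each has second moment $\Lambda/2$. Hence $E\|U_J\|^2=\omega_J\Lambda/N$.

We have $R=N^{-1}\sum R_i$ with $R_i=\Psi_i-\Psi_i^0$. We claim that
\begin{equation}\label{eq:Ri}
\begin{aligned}
&E\|R_i\|^2\le A_M(\beta_4+\zeta^2)/L^2&&\text{for every window},\\
&E\|R_i\|^2\le A_M\varepsilon(\zeta)/L^2,\quad ER_i=0&&\text{for a window without a change}.
\end{aligned}
\end{equation}
For $L\ge36$ this is contained in Lemmas \ref{lem:V} and \ref{lem:S}. For $L<36$, let $Y^*$ be the maximum of $\|Y_a\|^2$ over the window. Lemma \ref{lem:F} gives $\|R_i\|\le A_M(\zeta+Y^*)$. Without a change, $\|R_i\|\le A_MY^*\one\{8Y^*>\zeta\}$, and $E\Psi_i=E\Psi_i^0=c$ because $\sum w_h'=0$. This proves \eqref{eq:Ri}.

Each window meets at most $12J+1$ windows, so
\[
\Var(R)\le(12J+1)N^{-2}\sum_iE\|R_i\|^2 .
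\]
At most $6J(K+1)$ windows contain a change. The bounds on $\Var(R)$ and $\|ER\|$ now follow from \eqref{eq:Ri}.

In the corollary $w_h'=0$, so $\widehat c=N^{-1}\sum F_i$. Put $\Sigma_i=\sum_{j=0}^3\|Y_{i+j}\|^2$, so that $\|F_i\|\le6\Sigma_i$. Split $F_i$ according to whether $\Sigma_i\le t$, and centre both parts. This gives
\[
E\|\widehat c-c\|\le AtN^{-1/2}+12E[\Sigma_1\one\{\Sigma_1>t\}].
\]
Let $N\to\infty$ and then $t\to\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm2}: upper bounds}\label{pf2u}
In this subsection constants may depend on $\mathcal P$ and, in the bounded case, on the bound for $L$. Over $\mathcal P$ we have $1\le\Lambda\le8$, $\beta_4$ is bounded, and $\varepsilon(\zeta)\to0$ uniformly as $\zeta\to\infty$. We first show that
\begin{equation}\label{eq:cross}
|E\langle\widehat c-c^\circ,c^\circ-c\rangle|\le A_M(e_N+\sqrt{e_N})/(NL).
\end{equation}
The left side equals $|E\langle R-ER,c^\circ-c\rangle|$. For bounded $L$, and in particular for $L<36$, the Cauchy--Schwarz inequality gives \eqref{eq:cross}. So let $L\ge36$ and let the errors be Gaussian.

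Let $\widehat c\,'$ be the average of the $V$ terms in \eqref{eq:long}. For fixed $\mu$, the difference $\widehat c\,'-c^\circ$ is a function of the errors with mean zero under every centred Gaussian law. If $\lambda_j\lambda_k>0$, replace $c$ by $c+t\,\upsilon_j\odot\upsilon_k$. The likelihood ratio is that of two finite-dimensional normal laws. It is differentiable in $L^2$ at $t=0$, with derivative a nonzero multiple of $\langle c^\circ-c,\upsilon_j\otimes\upsilon_k\rangle$. Differentiating the zero mean shows that $\widehat c\,'-c^\circ$ is uncorrelated with this coordinate. The other coordinates of $c^\circ-c$ vanish. Hence $E\langle\widehat c\,'-c^\circ,c^\circ-c\rangle=0$.

Next consider $E\langle\chi S,\sum_a(Y_a\sq-c)\rangle$ in the notation of Lemma \ref{lem:S}. An index $a$ not used by $\chi$ contributes zero, since $S$ is affine in $Y_a$ and the errors are symmetric. The indices used by $\chi$ contribute
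\[
\Big\langle ES,\ E\Big[\chi\sum_l\big\{m^{-1}(W_l-EW_l)\sq-c\big\}\Big]\Big\rangle,
\]
because the scatter of a Gaussian sample about its average is independent of its sum. By the Cauchy--Schwarz inequality and \eqref{eq:Gamma}, this has absolute value at most
\[
A_M\Gamma^2\{P(\chi=1)\beta_4\}^{1/2}\le A_M(\beta_4+\zeta^2)/L .
\]
It is zero for a window without a change. Summing over $i$ and $r$, we bound the left side of \eqref{eq:cross} by $A_M(\beta_4+\zeta^2)K/N^2\le A_Me_N/(NL)$.

Theorem \ref{thm1} and \eqref{eq:cross} now give
\begin{equation}\label{eq:upper}
\begin{gathered}
\frac N\Lambda\{\Var(\widehat c)-\Var(c^\circ)\}\le\omega_{ML}+\frac{A_M}L(e_N+\sqrt{e_N}),\\
\frac N\Lambda\|E\widehat c-c\|^2\le\one\{M>1\}\frac{A_M}L(1+\zeta^2)\kappa_N^2 .
\end{gathered}
\end{equation}
Note that $2/L\le\omega_L\le5/L$ and $\omega_{ML}\le\omega_L/M$.

(a) With $M=1$ and $\zeta=\{N/(KL)\}^{1/3}$ we have $e_N\to0$ uniformly. So the excess risk is at most $(1+o(1))\omega_L$, whatever the value of $\kappa$. Call this estimator $\widehat c^{\,*}$.

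(b) Take $M=2$ and fix $\zeta$ so large that the first bound in \eqref{eq:upper} is eventually at most $3\omega_L/4$. The variance is convex and $\widehat c^{\,*}$ is unbiased. So for $0<t<1$ the estimator $(1-t)\widehat c^{\,*}+t\widehat c_{2,\zeta}$ has excess risk at most
\[
\{1-t/4+A_\zeta t^2\kappa^2+o(1)\}\omega_L .
\]
Take $t$ small.

(c) Apply \eqref{eq:upper} with $M$ and $\zeta$ fixed. Let $N\to\infty$, then $\zeta\to\infty$, then $M\to\infty$. This gives $\limsup\mathcal E_N/\omega_L\le0$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm2}: lower bounds}\label{pf2l}
It suffices to consider Gaussian errors and means that are all multiples of one unit curve. The data are then scalar, with variance $e^s$, $0\le s\le\log2$. An estimator $\widetilde c$ yields an estimator $T$ of $e^s$ with values in $[1,2]$ and no larger loss. Its excess risk is
\[
\tfrac N2E(Te^{-s}-1)^2-1 .
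\]
Put
\[
\overline\omega=\frac{\omega_L}{1+\omega_L}=\frac{2L+1}{L^2+L+1}\in\Big[\frac1L,\frac2L\Big].
\]
Fix an integer $b\ge8$, and let $B=bL$ and $n_0=\lfloor N/B\rfloor$. The constants in $O(\cdot)$ below are absolute, and $o(1)$ refers to $N\to\infty$ with $b$ fixed. Suppose first that $\kappa>0$.

\emph{Step 1: a matrix built from admissible means.} Let $L'=L+\lceil b^{-1/3}L\rceil\le2L$. Define
\[
p(h)=\frac{2L+1-3h}{L^2+L+1},\qquad 0\le h\le L .
\]
Continue $p$ linearly to the value zero at $L'$, and by zero beyond. For $1\le h\le L$, $p(h)$ is the weight $w_h$ for $J=L$ divided by $2(1+\omega_L)$. Therefore
\[
p(0)=\overline\omega,\qquad p(0)^2+2\sum_{h=1}^Lp(h)^2=\overline\omega,\qquad \sum_{h>L}p(h)^2\le \frac{4b^{-1/3}}L .
\]
We can write $p(h)=\alpha_L(L-h)_++\alpha_{L'}(L'-h)_+$ with $|\alpha_L|,|\alpha_{L'}|\le Ab^{1/3}/L^2$.

Let $u\in\mathbb R^B$ range over the indicators of the intervals of length $L$ or $L'$ contained in $\{L+1,\dots,B-L\}$. Let $\alpha_u$ be the coefficient for the length of $u$, and put $P=\sum_u\alpha_uuu^\top$. For $3L<i\le B-3L$ we have $P_{ij}=p(|i-j|)$. Each of the other $6L$ rows has at most $4L$ nonzero entries, of size at most $Ab^{1/3}/L$. Hence
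\begin{equation}\label{eq:P}
\tr P=B\overline\omega+O(b^{2/3}),\qquad \tr P^2=B\overline\omega+O(b^{2/3}).
\end{equation}

\emph{Step 2: the prior on the means.} Let $z_u=u/(b|u|)$ and define the signed measure
\[
\nu=-\frac{b^2}2\sum_u\alpha_u|u|^2(\delta_{z_u}+\delta_{-z_u}-2\delta_0).
\]
It is symmetric, has mass zero and satisfies $\int zz^\top\nu(dz)=-P$. Its total variation is $\|\nu\|\le Ab^{10/3}$, uniformly in $L$. Let $\varphi$ be the standard normal density on $\mathbb R^B$, and let $\ell(y)=\int e^{y^\top z-|z|^2/2}\nu(dz)$. Since $|z^\top z'|\le b^{-2}$ on the support of $\nu$,
\begin{equation}\label{eq:ell}
\int\ell^2\varphi=\iint\cosh(z^\top z')\,\nu(dz)\nu(dz')=\tfrac12\tr P^2+O(1).
\end{equation}

Let $\epsilon=K/(24n_0\|\nu\|)$. Then $\epsilon\|\nu\|\to0$ and $\epsilon^{-1}\le A_bN/(KL)$. For $|\eta|\le\epsilon$ and large $N$,
\[
\Pi_\eta=\delta_0+\eta\nu+\epsilon(|\nu|-\|\nu\|\delta_0)
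\]
is a probability measure that gives mass at most $2\epsilon\|\nu\|$ to the nonzero vectors.

Given $(s,\eta)$, give each of $n_0$ consecutive blocks of length $B$ the mean $e^{s/2}z$, with independent draws $z\sim\Pi_\eta$. Give the remaining observations mean zero. All segments have length at least $L$, and each nonzero block creates two changes. The number of nonzero blocks is binomial with mean at most $K/12$. By the Chernoff bound,
\begin{equation}\label{eq:bad}
\Pr\{\mu\notin\mathcal M(L,K)\}\le(e/6)^{K/2}=o(N^{-2}),
\end{equation}
where the last step uses $K\ge\kappa_N\log^{3/2}N$.

\emph{Step 3: Fisher information of one block.} A block divided by $e^{s/2}$ is a vector $y$ with density $g(y)=\int\varphi(y-z)\Pi_\eta(dz)\ge(1-o(1))\varphi(y)$. The scores for $s$ and $\eta$ are
\[
\dot\ell_s=\tfrac12(|y|^2-B)-\tfrac12y^\top E(z\mid y),\qquad \dot\ell_\eta=\ell\varphi/g .
\]
The following estimates are uniform in $(s,\eta)$. With $\xi=y-z$, the first score is the conditional expectation of $\frac12(|\xi|^2-B+z^\top\xi)$ given $y$. Hence
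\[
E\dot\ell_s^2\le \frac B2+\frac14E|z|^2=\frac B2+o(1),\qquad E\dot\ell_\eta^2\le(1+o(1))\int\ell^2\varphi .
\]
Next, $|y^\top E(z\mid y)|\le2\int|y^\top z|e^{y^\top z}\Pi_\eta(dz)$ for large $N$. By Minkowski's inequality the right side has norm at most $A\epsilon\|\nu\|=o(1)$ in $L^2(\varphi)$. Therefore
\[
E\dot\ell_s\dot\ell_\eta=\int\dot\ell_s\,\ell\varphi=\frac12\int|z|^2\nu(dz)+o(1)=-\frac12\tr P+o(1).
\]
For $0\le\gamma\le1$, \eqref{eq:P} and \eqref{eq:ell} now give
\begin{equation}\label{eq:info}
E(\dot\ell_s+\gamma\dot\ell_\eta)^2\le\frac B2\{1-(2\gamma-\gamma^2)\overline\omega\}+A\gamma b^{2/3}+o(1).
\end{equation}
Each observation outside the blocks contributes information $1/2$.

\emph{Step 4: the van Trees argument.} Give $s$ and $\eta$ independent squared-cosine densities on $[0,\log2]$ and $[-\epsilon,\epsilon]$, vanishing at the endpoints. Their Fisher informations are an absolute constant and $\pi^2/\epsilon^2$. Let $f$ be the joint density of the data and $(s,\eta)$, and let $\partial=\partial_s+\gamma\partial_\eta$. Integration by parts gives
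\[
1=\int(T-e^s)\,\partial(e^{-s}f)=E\big[(Te^{-s}-1)(\partial\log f-1)\big].
\]
Hence $E(Te^{-s}-1)^2\ge1/E(\partial\log f-1)^2$. The scores of the blocks, of the remaining observations and of the two priors are centred and uncorrelated. Also $n_0B/N\to1$, $n_0\le N\overline\omega/b$ and $N\overline\omega\ge N/L\to\infty$. So \eqref{eq:info} gives
\begin{gather*}
E(\partial\log f-1)^2\le\frac N2(1-\overline\omega\vartheta_N),\\
\vartheta_N=2\gamma-\gamma^2-A\gamma b^{-1/3}-A_b\gamma^2\kappa_N^{-2}-o(1).
\end{gather*}
The loss $(Te^{-s}-1)^2$ is at most one. By \eqref{eq:bad}, means outside $\mathcal M(L,K)$ contribute $o(N^{-2})$ to its expectation. Consequently
\begin{equation}\label{eq:lower}
\mathcal E_N\ge\frac1{1-\overline\omega\vartheta_N}-1-o(N^{-1})=\omega_L\Big\{\frac{\vartheta_N}{1+\omega_L(1-\vartheta_N)}-o(1)\Big\}.
\end{equation}

Recall that $\omega_L\le5/2$. If $\kappa=\infty$, take $\gamma=1$, let $N\to\infty$ and then $b\to\infty$. This gives $\liminf\mathcal E_N/\omega_L\ge1$. If $0<\kappa<\infty$, choose $b$ with $Ab^{-1/3}\le1$ and then $\gamma>0$ small. Then $\liminf\vartheta_N>0$, and so $\liminf\mathcal E_N/\omega_L>0$.

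Finally, if $\kappa=0$, apply Step 4 with all means equal to zero and without the parameter $\eta$. Then $E(\partial_s\log f-1)^2=N/2+O(1)$, so $\mathcal E_N\ge-A/N=-o(\omega_L)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}
Theorem \ref{thm1} gives $E\|\widehat c-c\|^2\le A(\beta_4+\zeta^2)/N$ for all means allowed by A4. The same bound holds for the positive part of $\widehat c$, which has the same positive eigenvalues and corresponding eigenfunctions. By Lemmas 4.2 and 4.3 of \cite{Bosq}, under A2 the errors in the first $d$ eigenvalues and, up to sign, eigenfunctions are at most a constant times $\|\widehat c-c\|$. Hence
\[
\Big\|\sum_{l\le d}\widehat\upsilon_l\sq/\widehat\lambda_l-\sum_{l\le d}\upsilon_l\sq/\lambda_l\Big\|=O_P(N^{-1/2}).
\]
Let $H^\circ$ be the statistic computed with the true $\lambda_l,\upsilon_l$. Since $\Var(Z_k)\le\sigma^2$,
\[
\widetilde H_{N,d}-H^\circ=O_P\big(N^{-1/2}(1+\Theta_N)\big).
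\]
Under $H_0$ we have $\Theta_N=0$, and (i) follows from Donsker's theorem for the vectors $(\langle Y_i,\upsilon_l\rangle/\sqrt{\lambda_l})_{l\le d}$. In general the triangle inequality gives $\sqrt{H^\circ}=\sqrt{\Theta_{N,d}}+O_P(1)$, and (ii) follows.\hfill$\square$

\end{document}
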